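# Worst Case Length of Epanechnikov Mean Shift Trajectories in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the order of the number of steps which the mean shift procedure with uniform window can require in any fixed dimension. For data consisting of $n$ distinct points of $R^d$ with arbitrary multiplicities, $d\le n$, the longest trajectory has between $(n/3d)^d$ and $2(en/d)^d$ locations. The worst case is thus $\Theta(n^d)$ for fixed $d$. When no point may be repeated, we obtain trajectories with at least $(n/9d)^{d-1}$ locations for $2\le d\le n$, and with $\Omega(n^{4/3})$ locations in the plane. The exact exponent under this restriction is left open. With one more data point, the bounds of order $n^d$ and $n^{d-1}$ also apply to the time the Epanechnikov density estimate needs to reach half of its limit.

**Keywords:** Convergence time; Epanechnikov kernel; Mean shift procedure; Mode seeking; Sphere arrangements; Worst case complexity

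## 1. INTRODUCTION

Many vision tasks reduce to locating the dense regions of a feature space. Such a space often has few dimensions, three in the case of colour, but contains a large number of points, and the same feature value may occur many times. The cost of analysing it should therefore be understood as a function of the number of points, with the dimension held fixed.

The *mean shift* procedure [1,2] finds a dense region by repeatedly moving a spherical window to the mean of the data inside it. Each step requires one range search, so the cost is governed by the number of steps. Comaniciu and Meer [3, Theorem 1] proved that the Epanechnikov density estimate increases along the successive window centres and hence converges. It was later established that the window stops after finitely many steps [4,5]. These results do not give the order of that number, and we know of no published superlinear lower bound for it in a fixed dimension.

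This paper replaces the convergence theorem with a quantitative statement of optimal order. For fixed $d$, a window can select $O(n^d)$ different subsets of $n$ points. We show that, for suitable points and multiplicities, one trajectory visits a constant fraction of that many subsets. The multiplicities can be removed at the price of one dimension. In a three-dimensional space, for instance, the worst case is cubic in the number of distinct points, and at least quadratic when no point is repeated.

Section 2 fixes the notation, and section 3 discusses earlier work. The theorems are stated in section 4. The counter on which the main lower bounds rest is built in section 5 and converted into data sets in section 6. The planar bound is proved in the appendix.

## 2. DENSITY ESTIMATE AND MEAN SHIFT TRAJECTORIES

Let $X_1,\dots,X_n$ be distinct points of $R^d$, the point $X_i$ occurring $w_i\ge1$ times in the data. The data is called *simple* if every $w_i=1$. After a change of scale the window radius is $h=1$. The window centred on $y$ selects the set
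$$S(y)=\{i:\|y-X_i\|<1\},$$
and the Epanechnikov density estimate is a constant multiple of
$$f(y)=\sum_{i\in S(y)}w_i\left(1-\|y-X_i\|^2\right).\tag{1}$$
A *trajectory* starts at a data point $Y_1$ and continues by
$$Y_{k+1}=\frac1{n_k}\sum_{i\in S(Y_k)}w_iX_i,\qquad n_k=\sum_{i\in S(Y_k)}w_i.\tag{2}$$

The function $\sum_{i\in S(Y_k)}w_i(1-\|y-X_i\|^2)$ never exceeds $f(y)$, equals it at $Y_k$, and differs from $-n_k\|y-Y_{k+1}\|^2$ by a constant. This gives the inequality of Comaniciu and Meer [3, Eq. (A5)],
$$f(Y_{k+1})-f(Y_k)\ge n_k\|Y_{k+1}-Y_k\|^2.\tag{3}$$
Since $f(Y_1)>0$, no window is empty. Only finitely many means can occur in Eq. (2). By (3), the trajectory therefore consists of distinct locations $Y_1,\dots,Y_L$, after which it remains at $Y_\infty=Y_L$. We call $L$ its *length*.

All of this remains true for coincident points and positive real weights. These are convenient in constructions and can be removed afterwards.

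**Lemma 1.** Consider a trajectory on finitely many points, possibly coincident, with positive real weights, and fix an integer $K$. An arbitrarily small change of the data makes the points distinct and in general position, makes the weights rational, preserves the sets $S(Y_1),\dots,S(Y_K)$, and leaves no data point on the boundary of these $K$ windows. The locations $Y_1,\dots,Y_{K+1}$ move arbitrarily little, and unit weights need not be changed.

*Proof:* Multiply the points and the locations by $1+\gamma$, with $\gamma>0$ small. Among the distances $\|Y_k-X_i\|$ with $k\le K$, those below 1 stay below 1 and all the others become larger than 1. The selected sets are unchanged, so Eq. (2) still holds for $k\le K$. These sets are now determined by finitely many strict inequalities. The mean of a fixed set depends continuously on the points and weights, so the inequalities survive every sufficiently small further change. ∎

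Rational weights become multiplicities when multiplied by a common denominator, which does not affect Eq. (2).

## 3. TERMINATION OF MODE SEEKING

Finite termination for the uniform window was noted by Comaniciu and Meer [4]. Huang, Fu and Sidiropoulos [5] gave a full proof, together with a modification which ensures that the last location is a local maximum. Their bound on the number of steps involves the smallest distance between the means of two windows, and so is not a function of $n$ and $d$. Razakarivony and Barrau [6] treat more general distances. Yamasaki and Tanaka [7] prove convergence and asymptotic rates for a class of smooth kernels which includes the biweight kernel.

More is known about the related $k$-means method. Its number of iterations is bounded by counting the partitions which can occur, following Inaba, Katoh and Imai [8]. Our upper bound is this standard argument applied to spheres. The contribution of the present paper lies in the lower bounds, which show that the count is attained up to a factor depending only on $d$.

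Arthur and Vassilvitskii [9] obtained superpolynomial running times for $k$-means by attaching gadgets which reset a smaller instance, and Vattani [10] obtained exponential times in the plane. In both constructions the number of centres grows with $n$. Long transients of symmetric threshold networks go back to Goles and Olivos [11]. Repeating a path many times for each added coordinate is familiar from deformed products in linear programming [12].

We borrow the idea of running and resetting a smaller system from this literature. For mean shift, however, the whole state must be stored in the $d$ coordinates of a single centre, and every coordinate has to contribute a full factor of order $n$.

## 4. MEAN SHIFT CONVERGENCE TIME

Let $L_d(n)$ be the largest length of a trajectory on $n$ distinct points of $R^d$ with arbitrary multiplicities. Let $L_d^{1}(n)\le L_d(n)$ be the same maximum over simple data. Both are nondecreasing in $n$, since remote points can be added without effect.

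**Theorem 1.** For $1\le d\le n$,
$$\left(\frac n{3d}\right)^d\le L_d(n)\le2\sum_{j=0}^d\binom{n-1}j\le2\left(\frac{en}d\right)^d.$$
In particular, $L_d(n)=\Theta(n^d)$ for every fixed $d$.

*Proof:* The lower bound is proved in section 6. For the upper bound we use the classical fact that $n$ spheres in general position in $R^d$ determine at most $2\sum_{j=0}^d\binom{n-1}j-1$ bounded regions (see [13]; for $d=1$ these are $2n-1$ intervals).

Take a trajectory of length $L$ and apply Lemma 1 with $K=L$. The locations $Y_1,\dots,Y_L$ remain distinct and avoid the unit spheres centred on the data points. The sets $S(Y_1),\dots,S(Y_{L-1})$ are nonempty, and they are different because their means $Y_2,\dots,Y_L$ are different. Hence $Y_1,\dots,Y_{L-1}$ lie in different bounded regions. The last inequality of the theorem is the usual estimate for a binomial sum. ∎

For simple data, $n$ is also the total size of the sample. The next two theorems concern this case.

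**Theorem 2.** For $2\le d\le n$, we have $L^1_d(n)\ge\left(\dfrac n{9d}\right)^{d-1}$.

**Theorem 3.** There is an absolute constant $c_0>0$ such that $L_2^1(n)\ge c_0n^{4/3}$ for all $n\ge1$.

A long trajectory would matter little if it were close to its limit most of the time. It can, however, stay far from the limit both in position and in density.

**Theorem 4.** Call a location $Y_k$ *premature* if
$$\|Y_k-Y_\infty\|>\tfrac12\quad\text{and}\quad f(Y_k)<\tfrac12f(Y_\infty).$$

(a) If $n>3d$, some trajectory on $n+1$ distinct points of $R^d$ with multiplicities has at least $(n/3d)^d$ premature locations.

(b) If $d\ge2$ and $n>9d$, some trajectory on simple data with $n+1$ points in $R^d$ has at least $(n/9d)^{d-1}$ premature locations.

Theorems 2 and 4 are proved in section 6, and Theorem 3 in the appendix.

## 5. COUNTER CONSTRUCTION

Over a short distance the boundary of a window is almost flat. A point near the boundary then behaves like a linear threshold, which displaces the mean along its normal when it is crossed. We first build a long trajectory for this linear rule.

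A *gate* in $R^D$ is a pair $(a,b)$, where $a\in R^D$ is nonzero and $b$ is real. It is *on* at $z$ if $a\cdot z>b$, and *off* if $a\cdot z<b$. Given gates $(a_i,b_i)_{i=1\dots r}$ and subsets $A_1=\emptyset,A_2,\dots,A_T$ of $\{1,\dots,r\}$, put
$$z_k=\sum_{i\in A_k}a_i,\qquad A_{T+1}=A_T.$$
The gates and subsets form a *counter of length $T$* if the following conditions hold.

- **(C1)** For each $k\le T$, the gates in $A_{k+1}$ are on at $z_k$, and all the others are off.
- **(C2)** There are $c\in R^D$ and a real $\theta$ with $c\cdot z_k<\theta$ for $k<T$ and $c\cdot z_T>\theta$.
- **(C3)** There is $u\in R^D$ with $a_i\cdot u>0$ for all $i$.
- **(C4)** There are numbers $\eta_i$ with $0<\eta_i<3\|a_i\|^2$ such that
$$\|z_k\|^2=\sum_{i\in A_k}(2b_i+\eta_i),\qquad k=1,\dots,T.\tag{4}$$

Condition (C2) detects the end of the run, and (C3) provides a direction for resetting it. Condition (C4) says that along the run the squared norm is an additive function of the gates. It will be used to cancel the curvature of the window for simple data.

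The points $z_k$ are distinct. Indeed, $z_k$ determines $z_{k+1}$ by (C1), so $z_j=z_k$ with $j<k$ would give $z_{j+T-k}=z_T$, contrary to (C2).

**Lemma 2.** For all integers $D\ge0$ and $m\ge2$, there is a counter in $R^D$ with $r=3D(m-1)$ gates and length $T=3m^D-2$.

*Proof:* For $D=0$ take no gates, $T=1$, $c=u=0$ and $\theta=-1$. A counter in $R^D$ is extended to $R^{D+1}$ by the following steps.

1. *Scale the detection and reset vectors.* Multiply $(c,\theta)$ by a small positive number, so that every gate has the same status at $z_T+c$ as at $z_T$. Multiply $u$ by a large positive number, so that every gate is off at $z_T-u$.

2. *Add three gates for each repetition.* Replace every old vector $a_i$ by $(a_i,0)$, keeping its threshold. Let $J=3(m-1)$ and let $s>0$ be large. For $l=1,\dots,J$, add a gate with vector $(v_l,s)$ and threshold $b'_l$, where
$$(v_l,\ b'_l)=\begin{cases}\left(c,\ (l-1)s^2+\theta\right)&l\equiv1\pmod3\\[2pt]\left(-c-u,\ (l-\tfrac32)s^2\right)&l\equiv2\pmod3\\[2pt]\left(u,\ (l-\tfrac32)s^2\right)&l\equiv0\pmod3.\end{cases}\tag{5}$$
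The partial sum $V_j=v_1+\dots+v_j$ equals $0$, $c$ or $-u$ for $j\equiv0$, $1$ or $2$, respectively.

3. *List the new subsets.* Let $[A,j]$ consist of the old gates in $A$ and the first $j$ new gates. The vectors in $[A_k,j]$ sum to $(z_k+V_j,\ js)$. For $j=0,3,\dots,J$ in turn, list
$$[A_1,j],\ \dots,\ [A_T,j],\ [A_T,j+1],\ [A_T,j+2],\tag{6}$$
omitting the last two entries when $j=J$. The new length $T'=mT+2(m-1)$ satisfies $T'+2=m(T+2)$, as required. All the listed sums have the form $(z,js)$, with $z$ in the finite set $\{z_1,\dots,z_T,z_T+c,z_T-u\}$. This set does not depend on $s$.

4. *Verify (C1).* At $(z,js)$, the inner product for the new gate $l$ exceeds its threshold by
$$(j-l+1)s^2+c\cdot z-\theta\quad\text{if }l\equiv1,\qquad(j-l+\tfrac32)s^2+v_l\cdot z\quad\text{otherwise}.$$
For large $s$, the new gates $l\le j$ are therefore on and the gates $l\ge j+2$ are off. Gate $j+1$, if it exists, is on whenever $j\not\equiv0$. When $j\equiv0$ we have $z=z_k$ for some $k$, and by (C2) this gate is on for $k=T$ and off for $k<T$. The old gates which are on form the set $A_{k+1}$ at $z=z_k$, the set $A_T$ at $z=z_T+c$, and the empty set $A_1$ at $z=z_T-u$. The remaining old gates are off. Each entry of the list thus produces the next one, and the final entry $[A_T,J]$ produces itself.

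5. *Verify (C4).* Keep the old numbers $\eta_i$ and put
$$G_j=j^2s^2+\|z_T+V_j\|^2-\|z_T\|^2,\qquad\eta'_l=G_l-G_{l-1}-2b'_l.$$
Every listed entry $[A_k,j]$ has $V_j=0$ or $k=T$. In both cases, since $G_0=0$,
$$\|(z_k+V_j,\ js)\|^2=\|z_k\|^2+G_j=\sum_{i\in A_k}(2b_i+\eta_i)+\sum_{l\le j}(2b'_l+\eta'_l).$$
As $s\to\infty$, Eq. (5) gives $\eta'_l=s^2+O(1)$ for $l\equiv1$, and $\eta'_l=2s^2+O(1)$ otherwise. Hence $0<\eta'_l<3s^2\le3\|(v_l,s)\|^2$ for large $s$.

6. *Verify (C2) and (C3).* Fix $s$, and then take $\kappa$ large. The vector $(c,\kappa)$ with threshold $\theta+\kappa Js$ satisfies (C2): the entries with $j<J$ fall below the threshold because $\kappa$ is large, and those with $j=J$ are covered by the old condition (C2). The vector $(u,\kappa)$ satisfies (C3), because $a_i\cdot u>0$ and $v_l\cdot u+\kappa s>0$. ∎

## 6. WORST CASE DATA SETS

In each construction the counter is fixed first, and $\varepsilon>0$ is then taken sufficiently small. The constants in $O(\cdot)$ may depend on the counter.

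### Data with Multiplicities

We prove the lower bound of Theorem 1. Let
$$m=\left\lfloor\frac{n-1}{3d}\right\rfloor+1\ge\frac n{3d}.$$
If $m=1$ there is nothing to prove. Otherwise take the counter of Lemma 2 with $D=d$. Place the point $X_0=0$ with weight $1/\varepsilon$. For each gate place the point
$$X_i=\left(1+\frac{\varepsilon b_i}{\|a_i\|}\right)\frac{a_i}{\|a_i\|}\quad\text{with weight }\|a_i\|.\tag{7}$$
This uses $r+1\le n$ points.

Let $M_k$ be the weighted mean of $X_0$ and the points indexed by $A_k$. Then $M_k=\varepsilon z_k+O(\varepsilon^2)$, and for $i\ge1$,
$$\|M_k-X_i\|^2=1+\frac{2\varepsilon}{\|a_i\|}\,(b_i-a_i\cdot z_k)+O(\varepsilon^2).\tag{8}$$
By (C1), $S(M_k)=\{0\}\cup A_{k+1}$ for all $k\le T$ when $\varepsilon$ is small. Since $M_1=X_0$, the trajectory starting at $X_0$ has $Y_k=M_k$. These $T$ locations are distinct because the $z_k$ are. Lemma 1 now provides distinct points and integer multiplicities, and
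$$L_d(n)\ge3m^d-2\ge m^d\ge(n/3d)^d.\qquad∎$$

### Simple Data

We prove Theorem 2. The heavy point $X_0$, which made the steps short, is no longer available. Short steps will instead come from exchanging one data point for another very close to it. Both points must remain near the boundary of the window throughout the run. The extra coordinate and condition (C4) ensure this.

Let $D=d-1$ and
$$m=\left\lfloor\frac{n-2}{9D}\right\rfloor+1\ge\frac{n-1}{9(d-1)}\ge\frac n{9d}.$$
Again we may assume $m\ge2$. Take the counter of Lemma 2, which has $r\ge3$ gates, and put $N=2r+2$. For $a,z\in R^D$ and real $b$, define the points of $R^{D+1}$
$$P(a,b)=\left(\varepsilon Na,\ 1+\varepsilon^2\big(Nb-\tfrac12N^2\|a\|^2\big)\right),\qquad Z(z)=\left(\varepsilon z,\ \tfrac12\varepsilon^2\|z\|^2\right).$$
Expanding the squared distance, we obtain
$$\|Z(z)-P(a,b)\|^2=1+2N\varepsilon^2(b-a\cdot z)+O(\varepsilon^4).\tag{9}$$

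Each gate is represented by two points,
$$P_i^+=P(\lambda_ia_i,\ \lambda_ib_i),\qquad P_i^-=P\big((\lambda_i-1)a_i,\ (\lambda_i-1)b_i\big),\qquad\lambda_i=\frac12-\frac{\eta_i}{2N\|a_i\|^2}.$$
By (C4), $0<\lambda_i<1$. Since $\lambda_i^2-(\lambda_i-1)^2=-\eta_i/(N\|a_i\|^2)$, we have the exact identity
$$P_i^+-P_i^-=N\left(\varepsilon a_i,\ \tfrac12\varepsilon^2(2b_i+\eta_i)\right).\tag{10}$$
We add $r+2$ *anchors*, namely the origin and $r+1$ copies of
$$Q=-\frac1{r+1}\sum_{i=1}^rP_i^-.$$
There are $3r+2\le n$ points in all, each of weight one.

Consider the window centred on $Z(z_k)$. As $\varepsilon\to0$, its centre tends to the origin and $Q$ tends to $(0,-r/(r+1))$, so it contains all the anchors. By Eq. (9) and (C1), it contains $P_i^+$ but not $P_i^-$ when $i\in A_{k+1}$, and $P_i^-$ but not $P_i^+$ otherwise. It thus holds exactly $N$ points.

The anchors and all the points $P_i^-$ together sum to zero. For $k<T$, Eqs (10) and (4) therefore give the mean of the window as
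$$\frac1N\sum_{i\in A_{k+1}}(P_i^+-P_i^-)=\left(\varepsilon z_{k+1},\ \tfrac12\varepsilon^2\|z_{k+1}\|^2\right)=Z(z_{k+1}).$$
The trajectory starting at the origin $Z(z_1)$ visits the $T\ge m^{d-1}$ distinct locations $Z(z_k)$. Lemma 1 separates the coincident points and keeps the unit weights. ∎

### Data with a Distant Limit

We prove Theorem 4. Its hypotheses give $m\ge2$ in the two constructions above, so $T\ge2$ and $c\ne0$ in (C2). Add one point $X_*$ representing the gate $(c,\theta)$. In case (a) its position is given by Eq. (7), and in case (b) it is $P(c,\theta)$.

By (C2) and Eq. (8) or (9), $X_*$ is outside the window at $Y_1,\dots,Y_{T-1}$ and inside it at $Y_T$. These $T$ locations are unchanged, whatever the weight of $X_*$, and they lie within $O(\varepsilon)$ of the origin. We show that all of them are premature.

(a) Fix a small $\varepsilon$, apply Lemma 1 with $K=T$, and clear denominators. Then let the multiplicity $W$ of $X_*$ tend to infinity. Whenever $X_*$ is in the window, the next location is within $O(1/W)$ of $X_*$, and $X_*$ stays in the window. Hence $Y_\infty\to X_*$ and $f(Y_\infty)/W\to1$. On the other hand,
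$$f(Y_T)/W\to1-\|Y_T-X_*\|^2=O(\varepsilon).$$
Since $\|X_*\|=1+O(\varepsilon)$ and $f(Y_k)\le f(Y_T)$ for $k\le T$, the claim follows.

(b) As $\varepsilon\to0$, the data tends to the last coordinate axis. In the limit there are $2r+1$ points at height 1, one point at height 0, and $r+1$ points at height $-r/(r+1)$. Consequently, for $k\le T$,
$$f(Y_k)\to1+\frac{2r+1}{r+1}<3.$$
The entry of $X_*$ moves the window to the limiting height $1/(2r+3)$. All $3r+3$ points are strictly inside that window, so the next height is $1/3$. There the copies of $Q$ are strictly outside, because $r\ge3$, and the other points are strictly inside. The next height is $(2r+1)/(2r+2)$. The same points are again strictly inside and outside, so the procedure stops. Thus
$$\|Y_\infty\|\to\frac{2r+1}{2r+2}\ge\frac78,\qquad f(Y_\infty)\to2r+2-\frac{2r+1}{2r+2}>7.$$
This gives the claim for small $\varepsilon$. Finally apply Lemma 1 with $K=T+3$. The last two windows select the same set, so the limit also moves arbitrarily little. ∎

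## 7. DISCUSSION

For data with repeated points, Theorem 1 settles the worst case up to a factor $2(3e)^d$. The multiplicities used there are large, and $n$ counts distinct points only. For simple data we have not determined the exponent. It lies between $d-1$ and $d$ for $d\ge3$, and between $4/3$ and $2$ in the plane.

By Lemma 1 the examples can be chosen with no data point on the boundary of a window along the run. The lower bounds therefore hold for closed windows as well, and on open sets of point positions. These sets may be very small, and the theorems make no claim about typical data, on which few steps are usually observed [5].

Implementations commonly stop once the shift falls below a tolerance. For any fixed tolerance and small enough $\varepsilon$, such a rule halts at once on the data of Theorem 4. The point it reports is more than half a window radius from the limit, and has less than half of the limiting density.

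## APPENDIX

We prove Theorem 3. The window will sweep back and forth along $q^2$ horizontal rows, spending at least $q^2/100$ steps on each, and the data will have $O(q^3)$ points.

*Parameters.* Let $B$ be a sufficiently large absolute integer, let $\delta=1/B$, and let $q\ge B$ be an integer. All constants in $O(\cdot)$ below are absolute. Put
$$K=Bq^3,\qquad s=\frac q{2K},\qquad\xi=\frac2q,\qquad\rho=\frac s{10\xi}=\frac\delta{40q}.$$
Then
$$\xi=O(\delta),\qquad\frac1K=O(\delta s),\qquad\rho^2=O(\delta s),\qquad K\rho=\frac{q^2}{40}.\tag{A1}$$
Let
$$\Delta=\sqrt{1-\xi^2}+\sqrt{1-9\xi^2}-\tfrac25s,\qquad\varphi(y)=2Ky\sqrt{1-y^2}.$$
We have $2-O(\delta)\le\Delta\le2$. Also $\varphi'=2K(1+O(\delta))$ on $[0,2\delta]$, and $\varphi(2\delta)>2q^3$. The equations $\varphi(y_j)=jq\Delta$, for $j=0,\dots,q^2$, therefore define row heights in $[0,2\delta]$ with
$$y_0=0,\qquad y_{j+1}-y_j=2s\,(1+O(\delta)).\tag{A2}$$

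*The data.* Write $\sigma_j=(-1)^j$. For $0\le j<q^2$ define
$$U_j=\left(\sigma_j\xi,\ y_j+\tfrac s{10}+\sqrt{1-\xi^2}\right),\qquad V_j=\left(3\sigma_j\xi,\ y_j+\tfrac s2-\sqrt{1-9\xi^2}\right).$$
Define $Q$ by $3q^3Q+q\sum_jV_j=(2,0)$, so that $Q=(0,\frac13)+O(\delta)$. The data consists of the following points, each of weight one:

- the *axis points* $(i/K,0)$ for integers $|i|\le2K$, omitting the $4q^3$ positions with $1\le|i|\le2q^3$;
- $q$ copies of each $U_j$ and of each $V_j$;
- $3q^3$ copies of $Q$.

There are $4K+q^3+1\le5Bq^3$ points. The trajectory starts at the origin, which is an axis point.

For $0\le j\le q^2$, let $C_j$ consist of all copies of $Q$, of the $U_i$ with $i<j$, and of the $V_i$ with $i\ge j$. Since $q(U_j-V_j)=(-4\sigma_j,\ q\Delta)$, induction gives
$$|C_j|=4q^3,\qquad\sum_{X\in C_j}X=\big(2\sigma_j,\ \varphi(y_j)\big).\tag{A3}$$
Thus $C_j$ has exactly as many points as were omitted from the axis.

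*Contents of a window.* Consider centres $(x,y)$ in the box
$$\Omega=\{|x|\le1.1\rho,\ |y|\le3\delta\}.$$
The window contains $Q$. It meets the horizontal axis in an interval centred on $x$, which lies in $[-2,2]$ and covers all the omitted positions. The number of multiples of $1/K$ in this interval is
$$\nu=2K\sqrt{1-y^2}+O(1)=2K(1+O(\delta)),\tag{A4}$$
and their mean is $x+\zeta$ with $|\zeta|\le1/(2K)$. The omitted positions sum to zero. The window therefore holds $\nu-4q^3$ axis points, whose sum is $(\nu(x+\zeta),0)$.

The point $U_j$ is in the window exactly when
$$y-y_j>\tfrac s{10}+\sqrt{1-\xi^2}-\sqrt{1-(x-\sigma_j\xi)^2}=\tfrac s{10}-\sigma_j\xi x+O(\delta s),\tag{A5}$$
where we used (A1) and $|\xi x|\le0.11s$. Similarly, $V_j$ is in the window exactly when
$$y-y_j<\tfrac s2-\sqrt{1-9\xi^2}+\sqrt{1-(x-3\sigma_j\xi)^2}=\tfrac s2+3\sigma_j\xi x+O(\delta s).\tag{A6}$$
For small $\delta$, the right side of (A5) lies in $[-0.02s,\,0.22s]$, and that of (A6) lies in $[0.16s,\,0.84s]$.

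Say that a centre is *on row $j$* if it lies in $\Omega$ and $|y-y_j|\le s/1000$. For $j<q^2$, relations (A2), (A5) and (A6) show that the points of such a window which are off the axis form $C_j$, possibly together with the copies of $U_j$. Since $s/\xi=10\rho$, relation (A5) also shows that on row $j$,
$$U_j\text{ is outside if }\sigma_jx\le0.95\rho,\qquad U_j\text{ is inside if }\sigma_jx\ge1.05\rho.\tag{A7}$$

*Ordinary steps.* Suppose that $(x,y)\in\Omega$, that $|y-y_j|\le2s$, and that the points of the window off the axis are exactly $C_j$. By (A3) the window holds $\nu$ points, and the next location is
$$x'=x+\zeta+\frac{2\sigma_j}\nu,\qquad y'=\frac{\varphi(y_j)}\nu.$$
By (A1) and (A4), $\nu=2K\sqrt{1-y_j^2}+O(K\delta s)$. It follows that
$$\frac1{3K}\le\sigma_j(x'-x)\le\frac2K,\qquad y'=y_j+O(\delta s).\tag{A8}$$
The new location is thus on row $j$, provided that $|x'|\le1.1\rho$.

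*Turning steps.* Suppose that $(x,y)$ is on row $j<q^2$ and that $U_j$ is inside. The window holds $\nu+q$ points, and
$$x'-x=\frac{\nu\zeta+4\sigma_j-qx}{\nu+q},\qquad y'-y_j=\frac{\varphi(y_j)-\nu y_j+q\,(1+O(\delta))}{\nu+q}.$$
Hence $|x'-x|\le3/K$ and $y'=y_j+s+O(\delta s)$. Provided that $|x'|\le1.1\rho$, relations (A2), (A5) and (A6) show that the points of the new window off the axis are exactly $C_{j+1}$. Also $|y'-y_{j+1}|\le2s$. The following step is therefore an ordinary step for row $j+1$.

*Counting the steps.* By (A1), steps of both kinds change $x$ by at most $3/K\le\rho/100$. Suppose that the trajectory is on row $j<q^2$ with $\sigma_jx\le0$, as it is initially for $j=0$. By (A7) and (A8), it makes ordinary steps along the row until $U_j$ enters the window. At that moment $0.95\rho<\sigma_jx\le1.06\rho$. The number of these steps is at least
$$\frac{0.95\rho}{2/K}\ge\frac{q^2}{100}.$$
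During the next two steps $0.93\rho\le\sigma_jx\le1.08\rho$. The centre therefore stays in $\Omega$ and arrives on row $j+1$ with $\sigma_{j+1}x\le0$.

By induction the trajectory makes at least $q^4/100$ nonzero steps, and by (3) the corresponding locations are distinct. Lemma 1 turns the data into simple data, so
$$L_2^1(5Bq^3)\ge q^4/100\qquad\text{for all }q\ge B.$$
Taking $q=\lfloor(n/5B)^{1/3}\rfloor$ proves Theorem 3 for $n\ge5B^4$. Smaller $n$ are covered by decreasing $c_0$. ∎
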